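# ON THE NON-CONVERGENCE OF RECURSIVE ALGORITHMS WITH FADING MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the recursive algorithms of Ljung (1975), an observation may depend on all earlier estimates. The influence of estimates more than $N$ steps old is only required to be of order $q(N)$, where $q(N)\to0$. This paper determines how fast $q$ must decrease for unstable stationary points of the associated differential equation to be impossible as limits. The gains are $cn^{-\alpha}$, $0<\alpha\le1$, and the noise has a nondegenerate martingale part and sufficiently many moments.

All such algorithms avoid all linearly unstable points if and only if $\sum n^{-\alpha}e^{-\kappa nq(n)}=\infty$ for some $\kappa>0$. Otherwise one of them converges to an unstable point with probability one. For hyperbolic points and $\alpha<1$, the exact condition is $\liminf Nq(N)^2/\log N=0$. The critical power of $N$ is also found for hyperbolic points when $\alpha=1$, where it depends on the stable eigenvalues, and for the minimization of analytic functions.

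AMS Classification No: 62L20

Keywords: Recursive stochastic algorithms, fading memory, unstable stationary points.

## 1. Introduction

Ljung (1975) connected a recursive stochastic algorithm with an ordinary differential equation (ODE) and drew two conclusions. Stability of the ODE gives convergence, under a noise condition and a boundedness condition. A linearly unstable stationary point cannot be a limit. His observations may remember the whole sequence of estimates, and this memory may fade arbitrarily slowly. The first conclusion indeed needs no rate. For the second, his Theorem 2, a linear case without memory is discussed and the remaining calculations are omitted. How slowly may the memory fade before an unstable point becomes a possible limit?

Non-convergence has since been studied by Pemantle (1990), Brandière and Duflo (1996), Benaïm (1999) and Raimond and Tarrès (2023). Their theorems concern martingale noise, possibly with a small remainder; in [3] the remainder is square summable. Qiu et al. (2026) replace excitation by pathwise conditions, and Borkar (2026) studies convergence in non-Markovian environments. To my knowledge, none of this work answers the question above. Near the critical rates the memory term can exceed the typical fluctuations of the estimates by an unbounded factor, and its size depends on how the estimates move.

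This paper gives necessary and sufficient conditions. They show in particular that Ljung's Theorem 2 requires a rate, even for independent Gaussian noise.

## 2. Algorithms with Fading Memory

Consider the algorithm in $R^m$

$$x_{n+1}=x_n+\gamma_{n+1}Q_n(x_n,\varphi_{n+1}),\qquad \gamma_n=cn^{-\alpha},\quad c>0,\quad 0<\alpha\le1, \tag{1}$$

with a non-random initial value $x_1$. Put $t_n=\gamma_1+\dots+\gamma_n$, and let $\mathcal F_n$ be generated by the random variables $e_k$, $k\le n$. The observation $\varphi_{n+1}(b(\cdot))$ is a function of $e_k$, $k\le n+1$, and of parameters $b_1,\dots,b_n$. In (1), $b_k=x_k$.

The *frozen correction* $\bar Q_n(b)$ is the value of $Q_n$ when $b_1=\dots=b_n=b$. It is assumed to have the form

$$\bar Q_n(b)=f(b)+\varepsilon_{n+1}(b)+\zeta_{n+1}(b)-\zeta_n(b). \tag{2}$$

Here $f$ is continuously differentiable, and $\varepsilon_n$, $\zeta_n$ are $\mathcal F_n$-measurable random functions. For some $p>4/\alpha$, $\delta>0$ and $C$, the following conditions hold.

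(i) For every $\mathcal F_n$-measurable $b$, the conditional law of $\varepsilon_{n+1}(b)$ given $\mathcal F_n$ has mean zero, covariance at least $\delta I$, and $p$th absolute moment at most $C$.

(ii) The supremum and the Lipschitz constant of $\zeta_n$ are at most $Z_n$, where $EZ_n^p\le C$.

This covers independent noise, for which $\zeta_n=0$. It also covers additive moving averages whose weights decrease exponentially and have a nonsingular sum. The associated ODE is

$$\dot x=f(x). \tag{3}$$

Let $q(0)\ge q(1)\ge\dots>0$ tend to zero. The *memory condition* is

$$\big|Q_n(b_n,\varphi_{n+1}(b(\cdot)))-\bar Q_n(b_n)\big|\le w_n\Big\{\max_{0\le k\le N}|b_n-b_{n-k}|+q(N)\Big\},\qquad 0\le N<n. \tag{4}$$

The variable $w_n\ge0$ is $\mathcal F_{n+1}$-measurable. With probability one there must be a finite $\bar w\ge1$ such that

$$\limsup_{n\to\infty}\sum_{k:\ t_n\le t_k\le t_n+t}\gamma_{k+1}w_k\le\bar w t\qquad\text{for all }t>0. \tag{5}$$

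Condition (4) is the case $\bar b=b_n$ of condition (4) in [7]. When $\bar Q_n$ is Lipschitz, the two agree up to a change of $w_n$. Condition (5) follows from relation (A.3) in [7].

Suppose that the frozen corrections and $q$ are given. Any algorithm with these frozen corrections that satisfies (4) and (5) is called a *version*. All versions have the same ODE. A stationary point $x^*$ of (3) is called

- *excluded* if $\Pr(x_n\to x^*)=0$ for every version and every initial value;
- *attainable* if, for every initial value, some version has $\Pr(x_n\to x^*)=1$.

The point is *unstable* if $H=f'(x^*)$ has an eigenvalue with positive real part. It is *hyperbolic* if no eigenvalue lies on the imaginary axis.

## 3. Main Results

The assumptions of Section 2 are in force throughout.

**Theorem 1.** *Suppose that*

$$\sum_n\gamma_n\exp\{-\kappa\,n\,q(n)\}=\infty\qquad\text{for some }\kappa>0. \tag{6}$$

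*Then every unstable stationary point is excluded.*

*If (6) fails, there is an infinitely differentiable $f$ on $R^3$ with a stationary point that has eigenvalues $1,\pm i$ and is attainable for every noise satisfying (i) and (ii).*

For $\alpha<1$, condition (6) says that $\liminf Nq(N)/\log N<\infty$. For $\alpha=1$, it holds if $Nq(N)/\log\log N$ is bounded and fails if this ratio tends to infinity.

Hyperbolic points tolerate a longer memory. For $\alpha<1$ they all have the same threshold.

**Theorem 2.** *Let $\alpha<1$, and let $x^*$ be hyperbolic and unstable. Then $x^*$ is excluded if*

$$\liminf_{N\to\infty}\frac{Nq(N)^2}{\log N}=0, \tag{7}$$

*and attainable otherwise.*

For the gain $c/n$, the threshold depends on the point.

**Theorem 3.** *Let $\alpha=1$, and let $x^*$ be hyperbolic and unstable. Let $-\mu$ be the largest negative real part of an eigenvalue of $H$, with $\mu=\infty$ if there is none. Put*

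$$\beta^*=\max\Big\{\frac12,\ \frac1{1+2c\mu}\Big\}.$$

*Let $q(N)=(N+1)^{-\beta}$. Then $x^*$ is excluded if $\beta>\beta^*$, and attainable if $\beta<\beta^*$.*

All proofs are deferred to the appendix.

The thresholds have a common explanation. If the estimates move with speed $v_n$ on the time scale of the ODE, then (4) permits a memory term of size

$$\min_N\{N\gamma_nv_n+q(N)\}.$$

To hold the algorithm at an unstable point for ever, this term must match the largest fluctuations, which have size $(\gamma_n\log t_n)^{1/2}$. For $v_n=n^{-a}$ and $q(N)\asymp N^{-\beta}$, the two balance at

$$\beta=\frac{\alpha}{\alpha+2a}. \tag{8}$$

Motion on the scale of the fluctuations corresponds to $a=\alpha/2$. A slow approach along a stable or neutral direction gives a smaller $a$. This is why the stable eigenvalues appear in Theorem 3 and the unstable ones do not.

**Remark.** In the versions constructed below, $w_n$ equals a non-random constant for all large $n$, with probability one. If $w_n$ must be constant from the start, the probability of convergence can still be made arbitrarily close to one.

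**Remark.** Lemma A.3 also applies without reference to memory. An adapted remainder of size $o((\gamma_n\log t_n)^{1/2})$, added to (2), never produces convergence to an unstable point. Neither the remainder nor the gains need be square summable.

## 4. Applications

Consider first the Robbins–Monro scheme when the experiment has after-effects:

$$Q_n=\sum_{k\ge0}G_kF(x_{n-k})+e_{n+1},\qquad x_k=x_1\ \text{ for }k\le0.$$

Let $F$ be smooth and bounded with bounded derivative, and let the $e_n$ satisfy (i). Then (4) holds with any $q(N)\ge\sum_{k>N}|G_k|$. By Theorem 1, $|G_k|=O(k^{-2})$ rules out every unstable point. By Theorem 2, $|G_k|=O(k^{-3/2})$ suffices for hyperbolic points when $\alpha<1$.

The general constructions in the appendix are time-varying. The following time-invariant example shows the mechanism.

**Example.** Let $x=(u,y)$, $x_1=0$ and $\gamma_n=1/n$. Let the $e_n$ be independent standard Gaussian vectors. Define

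$$D_n=\max_{1\le N<n}\min\{|y_n-y_{n-N}|,\ N^{-3/5}\},\qquad D_1=0.$$

Let $\hat u_n$ be $u_n$ truncated to $[-D_n,D_n]$, and take

$$Q_n=(u_n-2\hat u_n,\ -y_n/4)+e_{n+1}.$$

For constant histories $D_n=0$, so the ODE is the saddle $\dot u=u$, $\dot y=-y/4$. Condition (4) holds with $w_n=2$ and $q(N)=(N+1)^{-3/5}$.

The second coordinate obeys a linear recursion, and $y_n=Yn^{-1/4}+O(n^{-1/2}\log n)$ with a nondegenerate Gaussian $Y$. The lag $N\approx n^{25/32}$ gives $\inf_{n\ge2}n^{15/32}D_n>0$ with probability one. Until the truncation acts, $nu_n$ is a Gaussian random walk independent of $\{y_n\}$. With positive probability this walk stays within $\pm nD_n$ for ever, and then $x_n\to0$. This contradicts Theorem 2 of [7].

If $-y/4$ is replaced by $-y$, Theorem 3 shows that no mechanism with the same $q$ can produce convergence. ∎

Consider finally the minimization of a function $P$. Saddle points may now be degenerate, but analyticity limits the speed with which they are approached.

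**Theorem 4.** *Let $q(N)=(N+1)^{-\beta}$, and put*

$$\beta^\circ=\max\Big\{\frac12,\ \frac{\alpha}{2-\alpha}\Big\}.$$

*If $\beta>\beta^\circ$ and $f=-\nabla P$ with $P$ real analytic, then every unstable stationary point is excluded. If $\beta<\beta^\circ$, the origin is attainable for*

$$P(u,y)=\frac{(u^2-1)^2}{4}+\frac{y^{2k}}{2k}$$

*when the integer $k$ is large enough.*

## 5. Conclusions

For memory of order $N^{-\beta}$, the critical exponents are as follows.

| Unstable points considered | Gain | Critical $\beta$ |
|---|---|---|
| All | $0<\alpha\le1$ | $1$ |
| Those of analytic gradient fields | $0<\alpha\le1$ | $\max\{1/2,\ \alpha/(2-\alpha)\}$ |
| A given hyperbolic point | $\alpha=1$ | $\max\{1/2,\ 1/(1+2c\mu)\}$ |
| A given hyperbolic point | $\alpha<1$ | $1/2$ |

The first and last cases have been decided for every $q$. In the other two, the critical value itself has not been treated. Attainability is a worst-case statement, and a particular mechanism with long memory may well avoid unstable points. Below the thresholds, however, this cannot be inferred from the ODE, the frozen noise and the memory condition.

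## Appendix

Take $x^*=0$ and let $\Gamma=\{x_n\to0\}$. Asymptotic statements hold with probability one. The letter $C$ denotes non-random constants unless otherwise stated. Write (1) as

$$x_{n+1}=x_n+\gamma_{n+1}\{f(x_n)+\xi_{n+1}+\rho_n\},\qquad \xi_{n+1}=\bar Q_n(x_n)-f(x_n).$$

By (4), $|\rho_n|\le w_nM_n$, where

$$M_n=\min_{0\le N<n}\Big\{\max_{k\le N}|x_n-x_{n-k}|+q(N)\Big\}\le q(0).$$

Fix a small $T>0$, depending only on $f$, the gains and the constants in (i). Let $n_j$ be the first $n$ with $t_n\ge jT$, and call $I_j=[n_j,n_{j+1}]$ a *window*. Its duration $T_j=t_{n_{j+1}}-t_{n_j}$ tends to $T$. For large $j$, the gains vary by less than a factor 2 over two consecutive windows. Put

$$g_j=\gamma_{n_j}^{1/2},\qquad \hat M_j=\max_{n\in I_j}M_n,\qquad S(k,n)=\sum_{i=k}^{n-1}\gamma_{i+1}\varepsilon_{i+1}(x_i).$$

Two martingale estimates will be used. The first is the inequality of Freedman (1975). A real martingale that starts at zero, with increments bounded by $b$ and predictable variation at most $V$, reaches absolute value $x$ with probability at most $2\exp\{-x^2/(2V+2bx)\}$.

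The second is a lower bound. There are $a_0,p_0>0$ such that, for $1\le l\le n$ and any $\mathcal F_n$-measurable unit vector $\theta$, the event

$$\theta\cdot S(n,n+l)\ge a_0\gamma_n\sqrt l,\qquad \max_{i\le l}|S(n,n+i)|\le\gamma_n\sqrt l/a_0 \tag{A.1}$$

has conditional probability at least $p_0$. Indeed, $\theta\cdot S(n,n+l)/(\gamma_n\sqrt l)$ has mean zero, variance bounded below and bounded fourth moment. By Hölder's inequality the mean of its positive part is bounded below, so the first inequality has probability bounded below. By Doob's inequality the second fails with probability $O(a_0^2)$.

**Lemma A.1.** *On $\Gamma$, for large $n$ and uniformly in $N\le\min(n/2,1/\gamma_n)$,*

$$\sum_{k=n-N}^{n-1}\gamma_{k+1}\xi_{k+1}=S(n-N,n)+o(\gamma_n^{1/2}),$$

$$|S(n-N,n)|\le C\gamma_n\sqrt{N\log n}+o(\gamma_n^{1/2}).$$

*Proof.* Since $\sum\gamma_n^{p/4}<\infty$, the Borel–Cantelli lemma shows that $Z_n$, $\varepsilon_{n+1}(x_n)$ and $\xi_{n+1}$ are $o(\gamma_n^{-1/4})$. Truncate $\varepsilon_{n+1}(x_n)$ at $\gamma_n^{-1/4}$ and subtract the conditional mean, which is $O(\gamma_n^{3/4})$. The resulting martingale differences satisfy

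$$|\varepsilon'_{n+1}|\le2\gamma_n^{-1/4},\qquad \varepsilon_{n+1}(x_n)=\varepsilon'_{n+1}+o(\gamma_n^{1/2}). \tag{A.2}$$

By Freedman's inequality, their weighted sum over the last $N$ steps is at most $C\gamma_n\sqrt{N\log n}+C\gamma_n^{3/4}\log n$, except with probability $O(n^{-3})$. Summing over $N$ and $n$ proves the second assertion.

For the first, write

$$\xi_{k+1}=\varepsilon_{k+1}(x_k)+\zeta_{k+1}(x_{k+1})-\zeta_k(x_k)+O(Z_{k+1}|x_{k+1}-x_k|). \tag{A.3}$$

The telescoping term contributes $o(\gamma_n^{3/4})$, by partial summation. By (5), the sum of $|x_{k+1}-x_k|$ over the range is $o(\gamma_n^{-1/4})$ on $\Gamma$. Hence the last term contributes $o(\gamma_n^{1/2})$. ∎

The next lemma bounds the memory term from above.

**Lemma A.2.** *On $\Gamma$, for large $n$ and uniformly over $N\ge1$ with $N\gamma_n\le1/(6\bar w)$ and $N\log^2n\le n$,*

$$M_n\le2q(N)+CN\gamma_n\max_{n-3N\log n\le k\le n}|f(x_k)|+C\gamma_n\sqrt{N\log n}+o(\gamma_n^{1/2}).$$

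*Proof.* On the range of the maximum, $\gamma_k\le2\gamma_n$. By (5), the sum of $\gamma_{i+1}w_i$ over $N$ consecutive indices there is eventually at most $1/2$. Use the lag $N$ in the definition of $M_k$, sum the recursion, and apply Lemma A.1:

$$M_k\le q(N)+2N\gamma_n\max_{k-N\le i<k}|f(x_i)|+C\gamma_n\sqrt{N\log n}+o(\gamma_n^{1/2})+\tfrac12\max_{k-N\le i<k}M_i.$$

Iterate $\lceil\log_2n\rceil$ times, starting from $k=n$. The remaining term is at most $q(0)/n$. ∎

Convergence to an unstable point forces a lower bound on the same term. The proof follows Pemantle (1990) in using the distance to an invariant manifold, and in separating a push by the noise from the subsequent escape.

**Lemma A.3.** *Let $0$ be unstable. There are constants $\lambda\in(0,1)$ and $C_0$ such that*

$$R_j=g_j^{-1}\sum_{i\ge j}\lambda^{i-j}\hat M_i$$

*has the following properties.*

*(a) Let $J$ be a non-random set of indices, and let $K_j\ge1$ be non-random with $\sum_{j\in J}e^{-C_0K_j^2}=\infty$. Then, on $\Gamma$, $\bar wR_j\ge K_j$ for infinitely many $j\in J$.*

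*(b) If $\Pr(\Gamma)>0$, then $\liminf_j\Pr(\Gamma\cap\{\bar wR_j\ge1\})>0$.*

*Proof.* Write $x=(x^+,x^-)$, where $x^+$ belongs to the spectral subspace of $H$ for the open right half plane and $x^-$ to the complementary one. Use an inner product in which these subspaces are orthogonal and $|e^{tH}x^+|\ge e^{rt}|x^+|$ for some $r>0$ and all $t\ge0$.

Modify $f$ outside a neighbourhood of $0$ so that $f(x)-Hx$ has a small Lipschitz constant $\ell$, and let $\Phi_t$ be the resulting flow. If $\ell$ is small enough, the centre-stable manifold theorem ([6], Section 5) gives an invariant graph $x^+=\chi(x^-)$, with $\chi(0)=0$ and Lipschitz constant at most $T$.

Put $\eta(x)=x^+-\chi(x^-)$. Comparing the trajectories from $x$ and $(\chi(x^-),x^-)$ gives

$$\eta(\Phi_tx)=e^{tH}\eta(x)+O(t\ell|\eta(x)|),\qquad 0\le t\le1.$$

For small $\ell$ there is therefore a $\lambda\in[1/2,1)$ with $|\eta(x)|\le\lambda|\eta(\Phi_{T_j}x)|$ for all large $j$.

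Let $S_j=S(n_j,n_{j+1})$ and $\sigma_j=g_j+\max_{n\in I_j}|S(n_j,n)|$. On $\Gamma$, for large $j$, Gronwall's inequality, (5) and Lemma A.1 give

$$\big|\eta(x_{n_{j+1}})-\eta(\Phi_{T_j}x_{n_j})-S_j^+\big|\le C(T\sigma_j+g_j+\bar w\hat M_j), \tag{A.4}$$

where $C$ does not depend on $T$. In particular,

$$|\eta(x_{n_j})|\le\lambda|\eta(x_{n_{j+1}})|+C(\sigma_j+\bar w\hat M_j).$$

Iterating this forwards bounds $|\eta(x_{n_{j+1}})|$ by a discounted sum over the later windows.

Fix a unit vector $\theta$ in the unstable subspace. Choose $\theta_j=\pm\theta$ so that $\theta_j\cdot\eta(\Phi_{T_j}x_{n_j})\ge0$. This choice is $\mathcal F_{n_j}$-measurable, and (A.4) yields

$$\theta_j\cdot S_j\le CT\sigma_j+Cg_j+C\sum_{i>j}\lambda^{i-j}\sigma_i+C\bar wg_jR_j. \tag{A.5}$$

Divide $I_j$ into $k$ blocks of nearly equal length. Let $B_j$ be the event that (A.1) holds on every block, with direction $\theta_j$. Then $\Pr(B_j\mid\mathcal F_{n_j})\ge p_0^k$. The sum $s_j$ of the numbers $\gamma_n\sqrt l$ over the blocks is comparable to $g_j\sqrt{Tk}$, and on $B_j$

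$$\theta_j\cdot S_j\ge a_0s_j,\qquad \sigma_j\le g_j+s_j/a_0.$$

The number $T$ is chosen so that $CT\le a_0^2/2$ in (A.5).

By the inequalities of Doob and Markov, there is a constant $\Lambda$ such that the event

$$B'_j=\Big\{\sum_{i>j}\lambda^{i-j}\sigma_i\le\Lambda g_j\Big\}$$

has probability at least $1/2$ given $\mathcal F_{n_{j+1}}$. On $\Gamma\cap B_j\cap B_j'$, for large $j$, (A.5) gives $\bar wR_j\ge\sqrt k/C'-C'$ for a constant $C'$. Take $k=\lceil C_1K_j^2\rceil$, with $C_1$ so large that this bound is at least $K_j$. Then choose $C_0\ge1$ so that $p_0^k\ge e^{-C_0K_j^2}$.

In (a), indices with $K_j^2>2\log j$ may be discarded, so the division into blocks is possible. By the conditional Borel–Cantelli lemma, infinitely many $B_j$, $j\in J$, occur. Stopping at the first of them after any given time shows that, for every $n$,

$$\Pr(B_j\cap B_j'\text{ for infinitely many }j\in J\mid\mathcal F_n)\ge1/2.$$

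By Lévy's zero-one law this event has probability one, which proves (a).

For (b), take $K_j=1$. Then $\Pr(B_j\cap B'_j\mid\mathcal F_{n_j})\ge e^{-C_0}/2$, while $\Pr(\Gamma\mid\mathcal F_{n_j})\to1_\Gamma$ in $L^1$. The lower limit is therefore at least $e^{-C_0}\Pr(\Gamma)/2$. ∎

The converse statements use a feedback that vanishes on constant histories, an idea familiar from delayed feedback control (Pyragas, 1992). Call a non-random sequence $h_n\to0$ an *envelope* if one of the following holds.

- $h_n=C_2(\gamma_n\log n)^{1/2}$, where $C_2$ is a large constant fixed in the next proof.
- $h_n=(\gamma_nL_n)^{1/2}$, where $L_n\to\infty$, $L_k\asymp L_n$ for $n/2\le k\le n$, and $\sum\gamma_ne^{-\kappa L_n}<\infty$ for every $\kappa>0$.

**Lemma A.4.** *Let $h_n$ be an envelope. Suppose that non-random points $z_n\to0$ and lags $N_n\le n/2$ satisfy, for large $n$,*

$$|z_{n+1}-z_n-\gamma_{n+1}f(z_n)|\le C\gamma_{n+1}h_n,\qquad |z_n-z_{n-N_n}|\ge3h_n,\qquad q(N_n)\ge h_n/C.$$

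*Then $0$ is attainable.*

*Proof.* Define

$$U_n(b)=\frac{z_{n+1}-z_n}{\gamma_{n+1}}-f(b)-\frac2c(b-z_n),$$

$$D_n(b(\cdot))=\max_{0\le N<n}\min\{|b_n-b_{n-N}|,\ q(N)\}.$$

The quantity $D_n$ vanishes exactly on constant histories. It never exceeds the expression in braces in (4).

Consider first the auxiliary process with $\rho_n=U_n(x_n)$ when $D_n>0$, and $\rho_n=0$ otherwise. Its history cannot remain constant. That would imply

$$S(n,2n)=-(t_{2n}-t_n)f(x_1)+o(\gamma_n^{3/4}),$$

whereas (A.1), with $l=n$ and $\theta\cdot f(x_1)\ge0$, occurs for infinitely many $n=2^i$. Thus $d_n=x_n-z_n$ eventually satisfies

$$d_{n+1}=(1-2\gamma_{n+1}/c)\,d_n+\gamma_{n+1}\xi_{n+1}.$$

For large $k$, the transition factors of this recursion obey

$$\Pi_{k,n}\le e^{-2(t_n-t_k)/c}\le C(k/n)^2.$$

Hence $\sum_k\Pi_{k,n}\gamma_k^{1+a}=O(\gamma_n^a)$ for $0\le a\le1$. The bound $\xi_n=o(\gamma_n^{-1/4})$ gives $d_n=o(\gamma_n^{-1/4})$, and so $x_{n+1}-x_n=o(\gamma_n^{3/4})$. Relations (A.2) and (A.3) hold for any adapted sequence. Together with partial summation they give

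$$d_n=d'_n+o(\gamma_n^{1/2}),\qquad d'_n=\sum_{k\le n}\Pi_{k,n}\gamma_k\varepsilon'_k.$$

For $n\le n_{j+1}$, the sequence $\Pi_{n,n_{j+1}}d'_n$ is a martingale with variation $O(g_j^2)$ and increments $O(g_j^{3/2})$. By Freedman's inequality,

$$\Pr\Big(\max_{n\in I_j}|d'_n|>Ag_j\Big)\le Ce^{-A^2/C},\qquad 1\le A\le g_j^{-1/2},$$

with $C$ independent of $\{z_n\}$. Apply the Borel–Cantelli lemma, replacing $L_n$ by $\min(L_n,\log^2n)$ for the second kind of envelope. For both kinds, with $C_2$ large enough, it follows that eventually

$$\max_{n/2\le k\le n}|d_k|\le h_n.$$

Therefore $x_n\to0$. Moreover, eventually $|U_n(x_n)|\le Ch_n$ and $D_n\ge\min\{h_n,q(N_n)\}$. So there is a non-random $W$ with $|U_n(x_n)|\le WD_n$ eventually.

Set $w_n=\max\{W,|U_n(x_n)|/D_n\}$ along the auxiliary process, with $w_n=W$ when $D_n=0$. These variables are adapted functions of the noise, and they satisfy (5). For an arbitrary history, define the correction as $\bar Q_n(b_n)$ plus the vector $U_n(b_n)$, shortened if necessary to length $w_nD_n(b(\cdot))$. The correction itself may serve as the observation. This defines a version, and its run is the auxiliary process.

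If $w_n$ is replaced by a constant $W'$, the run is unchanged on the event $\{\sup w_n\le W'\}$. The probability of this event tends to one as $W'\to\infty$. ∎

**Lemma A.5.** *The stationary point $0$ is attainable in each of the following cases.*

*(a) $\liminf Nq(N)^2/\log N>0$.*

*(b) The ODE has a solution $z(t)\to0$ with $|f(z(t_n))|=n^{-a+o(1)}$, where $0\le a<\alpha/2$, and $q(N)=(N+1)^{-\beta}$ with $\beta<\alpha/(\alpha+2a)$.*

*Proof.* Apply Lemma A.4 with $h_n=C_2(\gamma_n\log n)^{1/2}$.

In case (a), take $z_n=10h_n\sin(10t_n/c)\,\theta$ for a unit vector $\theta$. The first condition of the lemma is clear. The last half period before $n$ takes at most $\min(n/2,C/\gamma_n)$ steps. During it, $|z_k|$ takes a value $o(h_n)$ and a value at least $9h_n$. One of these two points is at distance at least $3h_n$ from $z_n$. Its lag satisfies $q(N_n)\ge q(\lceil C/\gamma_n\rceil)\ge h_n/C$.

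In case (b), take $z_n=z(t_n)$. The error in the first condition is $O(\gamma_n^2)$. Let

$$N_n=\Big\lceil\frac{6h_n}{\gamma_n|f(z_n)|}\Big\rceil=n^{\alpha/2+a+o(1)}.$$

Since $N_n\gamma_n\to0$, the relative change of the velocity $f(z(t))$ over this lag tends to zero. Hence $|z_n-z_{n-N_n}|\ge3h_n$. Finally, $q(N_n)\ge h_n$ for large $n$, because $\beta(\alpha/2+a)<\alpha/2$. ∎

### Proof of Theorem 1

Extend $q$ to real arguments by linear interpolation. It may be assumed that $Nq(N)\ge1$ for $N\ge1$. Enlarging $q$ to achieve this does not affect (6). If (6) fails, no change is needed for large $N$: the inequality $nq(n)\le2Nq(N)$ for $N\le n\le2N$ then forces $Nq(N)\to\infty$.

For small $s>0$, let $N(s)$ be the solution of $q(N)=sN$, and put

$$L(s)=N(s)\,q(N(s))=sN(s)^2\ge1.$$

Thus $q(N(s))=\sqrt{sL(s)}$. As $s$ increases, $N(s)$ does not increase and $q(N(s))$ does not decrease. Hence $L$ changes by at most a factor 2 when $s$ does.

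Consider the series

$$\sum_n\gamma_n\exp\{-\kappa L(v\gamma_n)\},\qquad 0<v\le1. \tag{A.6}$$

*If (6) holds, there is a $\kappa>0$ for which (A.6) diverges for every $v$. If (6) fails, (A.6) converges for all $\kappa$ and $v$.*

For $\alpha<1$, summation over the ranges $[n,2n]$ shows that (6) means $\liminf Nq(N)/\log N<\infty$. Since $N(s)/q(0)\le1/s\le N(s)^2$, this is equivalent to $\liminf_{s\to0}L(s)/\log(1/s)<\infty$. The same summation then proves the assertion.

For $\alpha=1$, sums may be replaced by integrals at the cost of a factor 2 in $\kappa$. From $s=L/N^2$,

$$\int e^{-\kappa L}\,\frac{-ds}{s}=2\int e^{-\kappa Nq(N)}\,\frac{dN}{N}-\int e^{-\kappa L}\,\frac{dL}{L}.$$

The last integral is bounded because $L\ge1$, and the assertion follows.

*Sufficiency.* Let $\kappa$ be as above, fix $v$, and write $L^{(j)}=L(vg_j^2)$. Let $J$ consist of the indices with $L^{(j)}\le\log^2n_j$. The other windows contribute a finite amount to (A.6), so

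$$\sum_{j\in J}e^{-\kappa L^{(j)}/2}=\infty.$$

For large $j\in J$, apply Lemma A.2 at all $n\ge n_j$ with the single lag $N=\lceil N(vg_j^2)\rceil=n_j^{\alpha/2+o(1)}$. On $\Gamma$, eventually $|f(x_k)|\le v$, and therefore

$$\sup_{n\ge n_j}M_n\le Cg_j\sqrt{vL^{(j)}}+o(g_j).$$

Hence $R_j\le C\sqrt{vL^{(j)}}$ for large $j\in J$.

Now apply Lemma A.3(a) with $K_j^2=\max\{1,\kappa L^{(j)}/(2C_0)\}$. It gives $\bar w\ge1/(C\sqrt v)$ on $\Gamma$, with $C$ independent of $v$. Since $v$ is arbitrary and $\bar w$ is finite, $\Pr(\Gamma)=0$.

*Necessity.* Suppose that (6) fails. For every constant sequence $v_n=v$,

$$L_n:=v_nL(v_n\gamma_n)\to\infty,\qquad \gamma_nN(v_n\gamma_n)\to0,\qquad \sum\gamma_ne^{-\kappa L_n}<\infty\ \text{ for all }\kappa>0.$$

By a diagonal argument, these properties persist for a sequence $v_n\to0$ that is halved at sufficiently sparse indices. Then $h_n=\sqrt{\gamma_nL_n}/12$ is an envelope.

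Identify $R^3$ with $R\times\mathbb C$ and take

$$f(u,y)=\big(u,\ iy-\psi(|y|)\,y\big).$$

Here $\psi$ is smooth, vanishes to infinite order at $0$, and is positive elsewhere. The solution $z(t)$ from $(0,1)$ spirals to the origin with angular velocity one. Choose $\psi$ so small on each interval $[2^{-k-1},2^{-k}]$ that $|z(t_n)|\ge v_n$ for large $n$.

Take $z_n=z(t_n)$ and $N_n=\lfloor N(v_n\gamma_n)\rfloor$. Then

$$q(N_n)\ge12h_n,\qquad |z_n-z_{n-N_n}|\ge\tfrac12v_n\gamma_nN_n\ge3h_n.$$

The error in the first condition of Lemma A.4 is $O(\gamma_n^2)$. By that lemma the origin is attainable. ∎

### Proofs of Theorems 2 and 3

Put $X(n)=\sup_{i\ge n}|x_i|$ and $M^*(n)=\sup_{i\ge n}M_i$.

**Lemma A.6.** *Let $0$ be hyperbolic, and let $0<\mu'<\mu$, with $\mu$ defined as in Theorem 3. On $\Gamma$, for large $k$ and all $n\ge k$,*

$$X(n)\le Ce^{-\mu'(t_n-t_k)}X(k)+C\big\{(\gamma_k\log k)^{1/2}+\bar wM^*(k)\big\}.$$

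*Proof.* Denote the expression in braces by $\pi$. In a window that begins after $k$, Lemma A.1 and Gronwall's inequality give

$$x_n=e^{(t_n-t_{n_j})H}x_{n_j}+o(|x_{n_j}|)+O(\pi).$$

Let $Y_j^+$ and $Y_j^-$ be the sizes of the unstable and stable components of $x_{n_j}$, in norms adapted to $H$. For some $r>0$ and $\mu''>\mu'$,

$$Y_{j+1}^+\ge e^{rT}Y_j^+-o(Y_j^++Y_j^-)-C\pi,$$

$$Y_{j+1}^-\le e^{-\mu''T}Y_j^-+o(Y_j^++Y_j^-)+C\pi.$$

It follows that $Y_{j+1}^+-Y_{j+1}^-\ge e^{rT/2}(Y_j^+-Y_j^-)-C\pi$. The sequence is bounded, so $Y_j^+\le Y_j^-+C\pi$. Insert this in the inequality for $Y_{j+1}^-$ and iterate. ∎

*Proof of Theorem 2.* If (7) fails, Lemma A.5(a) applies.

Suppose that $\tau=Nq(N)^2/\log N\to0$ along a sequence of lags $N$. For each of these lags, let $n$ be the first index with $N\gamma_n\le\sqrt\tau$, and put $h=(\gamma_n\log n)^{1/2}$. Then $N\gamma_n\to0$ and $q(N)=o(h)$.

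If $k\ge n$ and $t_{k'}-t_k\ge\log^2n$, Lemmas A.6 and A.2 give, on $\Gamma$,

$$X(k')\le C\{h+\bar wM^*(k)\},\qquad M^*(k')\le o(h)+o(1)X(k).$$

Applying these in succession replaces a bound $B$ on $M^*$ by $o(h)+B/2$. Repeat this $\lceil\log_2n\rceil$ times. The time used is $O(\log^3n)$, which is less than $t_{2n}-t_n$. Hence $M^*(2n)=o(h)$.

Thus $R_j=o(\sqrt{\log n})$ for the windows in $[2n,3n]$, whose number is of order $n^{1-\alpha}$. Pass to a subsequence for which these ranges are disjoint. On their windows take $K_j^2=(1-\alpha)\log n/(2C_0)$. The series in Lemma A.3(a) diverges, so $\Pr(\Gamma)=0$. ∎

*Proof of Theorem 3.* Let $\nu=\min(c\mu,1/2)$, so that $\beta^*=1/(1+2\nu)$. Let $\beta>\beta^*$.

Suppose that $x_n=O(n^{-a})$ on $\Gamma$, with $0\le a<\nu$. This holds for $a=0$. Since $a<\beta$, Lemma A.2 applies with $N=\lceil n^{(1+a)/(1+\beta)}\rceil$ and gives

$$M_n=O(n^{-b})+o(n^{-1/2}),\qquad b=\frac{(1+a)\beta}{1+\beta}. \tag{A.7}$$

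Use Lemma A.6 with $n=Ak$ for a large fixed integer $A$, and iterate. This gives $x_n=O(n^{-a'})$ for every $a'<\min(\nu,b)$.

Now $b-a\ge(\beta-1/2)/(1+\beta)>0$, so finitely many repetitions reach any $a<\nu$. For $a$ close to $\nu$, the inequality $\beta>\beta^*$ gives $b>1/2$. Then (A.7) implies $R_j\to0$ on $\Gamma$. Lemma A.3(a), with $K_j=1$, shows that $\Pr(\Gamma)=0$.

If $\beta<1/2$, Lemma A.5(a) applies. If $1/2\le\beta<\beta^*$, then $c\mu<1/2$. For a continuously differentiable field, every negative real part of an eigenvalue of $H$ equals $\lim t^{-1}\log|z(t)|$ for some solution $z$ (Hartman, 1964, Chapter X). Choose a solution for $-\mu$. Since $H$ is invertible, $|f(z(t_n))|=n^{-c\mu+o(1)}$, and Lemma A.5(b) applies. ∎

### Proof of Theorem 4

Let $\beta>\beta^\circ$. The case $\alpha=1$ follows from Theorem 1, so let $\alpha<1$. Put $a=\min(1-\alpha,\alpha/2)$. Then $\beta^\circ=\alpha/(\alpha+2a)$, and $\vartheta$ can be chosen with

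$$\frac{\alpha}{2\beta}<\vartheta<\frac\alpha2+a\le\alpha.$$

Work on $\Gamma$, take $P(0)=0$, and allow constants to depend on the realization. Put

$$V_j=\max_{n\in I_j}|\nabla P(x_n)|,\qquad h_j=g_j\sqrt{\log n_j}.$$

Lemma A.2, with $N=\lceil n^\vartheta\rceil$, gives

$$\hat M_j\le o(g_j)+Cn_j^{\vartheta-\alpha}(V_{j-1}+V_j). \tag{A.8}$$

The accumulated noise and memory terms in $I_j$ are therefore at most $\pi_j=Ch_j+o(V_{j-1}+V_j)$. Within the window the gradient varies by $O(TV_j+\pi_j)$, and

$$x_{n_{j+1}}-x_{n_j}=-T_j\nabla P(x_{n_j})+O(T^2V_j+\pi_j).$$

For small $T$, Taylor's formula gives $P(x_{n_{j+1}})-P(x_{n_j})\le-TV_j^2/2+C\pi_j^2$. Hence $F_j=P(x_{n_j})+TV_{j-1}^2/6$ tends to zero and eventually satisfies

$$F_{j+1}\le F_j-\frac T6V_j^2+Ch_j^2. \tag{A.9}$$

The inequality of Łojasiewicz (1965) states that $|P|^r\le C|\nabla P|$ near $0$, for some $r<1$. It gives $|F_{j+1}|\le2V_j$ for large $j$, so

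$$F_{j+1}+\frac T{24}F_{j+1}^2\le F_j+Ch_j^2.$$

The function $x+Tx^2/24$ is increasing for $x>-12/T$, and eventually $0\le h_j-h_{j+1}\le Ch_j/j$. Induction therefore gives $F_j\le A(1/j+h_j)$ for a large $A$. If $F_j<-Ah_j$ for some large $j$, the same inequality makes $F$ non-increasing from then on, which contradicts $F_j\to0$. Thus $|F_j|\le A(1/j+h_j)$.

Sum (A.9) and use $j\asymp n_j^{1-\alpha}$:

$$\frac1l\sum_{l\le j<2l}V_j^2\le C\Big(\frac1l+h_l\Big)^2=n_l^{-2a+o(1)}.$$

By (A.8) and the choice of $\vartheta$, the Cesàro means of $\hat M_j/g_j$ tend to zero. So do those of $R_j$, since $R_j\le\sum_{i\ge j}\lambda^{i-j}\hat M_i/g_i$. By dominated convergence, the Cesàro means of $\Pr(\Gamma\cap\{\bar wR_j\ge1\})$ tend to zero. Lemma A.3(b) now gives $\Pr(\Gamma)=0$.

For the converse, Lemma A.5(a) covers $\beta<1/2$. If $1/2\le\beta<\beta^\circ$, then $\alpha>2/3$. On the line $u=0$ the ODE is $\dot y=-y^{2k-1}$. For $k\ge2$, its nonzero solutions have speed $n^{-a_k+o(1)}$ at time $t_n$, where

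$$a_k=(1-\alpha)\,\frac{2k-1}{2k-2}.$$

For large $k$, both $a_k<\alpha/2$ and $\beta<\alpha/(\alpha+2a_k)$ hold, and Lemma A.5(b) applies. ∎

## References

[1] Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, 1–68.

[2] Borkar, V.S. (2026). Stochastic approximation in non-Markovian environments revisited. arXiv:2603.21091.

[3] Brandière, O. and Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pièges? Ann. Inst. H. Poincaré Probab. Statist. 32, 395–427.

[4] Freedman, D.A. (1975). On tail probabilities for martingales. Ann. Probab. 3, 100–118.

[5] Hartman, P. (1964). Ordinary Differential Equations. Wiley, New York.

[6] Hirsch, M.W., Pugh, C.C. and Shub, M. (1977). Invariant Manifolds. Lecture Notes in Math. 583, Springer, Berlin.

[7] Ljung, L. (1975). On the convergence of certain recursive algorithms. Report 7505 (C), Department of Automatic Control, Lund Institute of Technology.

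[8] Łojasiewicz, S. (1965). Ensembles semi-analytiques. Lecture notes, IHÉS, Bures-sur-Yvette.

[9] Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab. 18, 698–712.

[10] Pyragas, K. (1992). Continuous control of chaos by self-controlling feedback. Phys. Lett. A 170, 421–428.

[11] Qiu, J., Ma, B., Milzarek, A. and Zhang, J. (2026). Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001.

[12] Raimond, O. and Tarrès, P. (2023). Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.
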